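\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{bm}
\usepackage{enumerate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\BL}{\mathrm{BL}^m(\R^d)}
\newcommand{\xvec}{\bm{x}}
\newcommand{\yvec}{\bm{y}}
\newcommand{\vvec}{\bm{v}}
\newcommand{\wvec}{\bm{w}}
\newcommand{\nuvec}{\bm{\nu}}
\newcommand{\omegavec}{\bm{\omega}}
\newcommand{\deltavec}{\bm{\delta}}
\newcommand{\alphavec}{\bm{\alpha}}
\newcommand{\varphivec}{\bm{\varphi}}
\newcommand{\nullvec}{\bm{0}}
\newcommand{\Emat}{\bm{E}}
\newcommand{\Tmat}{\bm{T}}
\newcommand{\Pimat}{\bm{\Pi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
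\newtheorem{proposition}{Proposition}

\title{A short proof of the optimal rate for truncated Demmler-Reinsch smoothing using plane waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach (2026) showed that a thin plate spline of order $m$ in $d$ dimensions keeps the rate of convergence $n^{-2m/(2m+d)}$ when it is truncated to its leading Demmler-Reinsch basis functions. The hard part of his proof is an eigenvalue theorem for quasi-uniform designs, quoted from Utreras (1988). Recent bounds for kernel matrices offer another route, but they in turn quote a sampling inequality. We give a proof that needs neither. The roughness penalty is an integral over plane waves, and on a bounded set a plane wave of low frequency is close to its Taylor polynomial. Projecting out polynomials therefore bounds the tail sum of the reciprocal eigenvalues by one elementary integral. This tail sum controls both the variance and the truncation bias. The argument gives an explicit finite sample risk bound and does not use quasi-uniformity.
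\end{abstract}

\section{Convergence rates for low rank thin plate splines}\label{sec:Intro}

Consider responses $y_1,\dots,y_n\in\R$ observed at distinct inputs $\xvec_1,\dots,\xvec_n\in\R^d$, and fix an integer $m>d/2$. The Beppo Levi space $\BL$ consists of the continuous functions whose distributional derivatives of order $m$ lie in $L^2(\R^d)$. For $\lambda>0$, the thin plate spline minimizes
\begin{align}\label{Criterion}
\frac1n\sum_{i=1}^n\{y_i-f(\xvec_i)\}^2+\lambda J_m(f),\qquad
J_m(f)=\sum_{|\nuvec|=m}\frac{m!}{\nuvec!}\int_{\R^d}\{D^{\nuvec}f(\xvec)\}^2d\xvec,
\end{align}
over $\BL$. The penalty vanishes exactly on $\mathcal{P}_{m-1}$, the polynomials of total degree less than $m$. We fix a basis $t_1,\dots,t_M$ of $\mathcal{P}_{m-1}$ and suppose throughout that the $n\times M$ matrix $\Tmat=\{t_j(\xvec_i)\}$ has rank $M$.

Let $\eta$ be the usual thin plate radial basis function. It is a multiple of $\|\xvec\|^{2m-d}$ for odd $d$ and of $\|\xvec\|^{2m-d}\log\|\xvec\|$ for even $d$, normalized so that $(-\Delta)^m\eta$ is the unit point mass at the origin. Put $\Emat=\{\eta(\xvec_i-\xvec_j)\}$ and
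\begin{align*}
\mathcal{S}_n=\Big\{f=\sum_{j=1}^M\alpha_jt_j+\sum_{i=1}^n\delta_i\,\eta(\cdot-\xvec_i):\ \alphavec\in\R^M,\ \deltavec\in\R^n,\ \Tmat^t\deltavec=\nullvec\Big\}.
\end{align*}
We take for granted the classical representation on which the definition of the estimator rests \citep{duchon1977,meinguet1979,wahba1990}: $\mathcal{S}_n$ is an $n$-dimensional subspace of $\BL$, it contains the minimizer of~\eqref{Criterion} for all responses and all $\lambda>0$, and
\begin{align}\label{PenaltyMatrix}
J_m(f)=\deltavec^t\Emat\deltavec,\qquad f\in\mathcal{S}_n.
\end{align}

Working in all of $\mathcal{S}_n$ is expensive. Refining the regression splines of \citet{wood2003}, \citet{bach2026} proposed the truncated Demmler-Reinsch basis (TDRB) smoother, which uses a subspace of dimension $k$. His Theorem~1 states that $k$ of order $n^{d/(2m+d)}$ or larger suffices for the optimal rate. The proof rests on the two-sided eigenvalue bounds of \citet[Theorem 5.3]{utreras1988}. These are obtained by comparing the discrete eigenvalue problem with an elliptic one on the domain, a comparison that requires quasi-uniform inputs.

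The closest other work concerns positive semidefinite kernels. \citet{amini2021} expresses the maximal risk of spectrally truncated kernel ridge regression through the eigenvalues of the kernel matrix. Eigenvalue bounds that hold for any distribution of the inputs go back to the adaptive partitions of \citet{birman1967}. Recently, \citet{takhanov2026} reduced such bounds to estimates of Kolmogorov widths, and \citet{janz2026} obtained sharp bounds on the effective dimension for arbitrary designs. One could adapt these results to the null space of $J_m$ and combine them. The approximation estimate would then still be imported: for Sobolev kernels, \citet[Proposition 5]{janz2026} take it from a sampling inequality for functions that vanish on an auxiliary grid.

Our aim is a proof in which this step, too, takes only a few lines. We contribute the following:
\begin{itemize}
\item We bound the tail sum of the reciprocal Demmler-Reinsch eigenvalues directly. The only approximation result used is the Taylor remainder of $\exp(\iu u)$.
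\item We deduce Bach's theorem from this one bound. The resulting risk estimate is explicit and holds for arbitrarily spaced inputs in a bounded set.
\end{itemize}

The results are stated in Section~\ref{sec:Results}, together with the origins of the ideas behind them. Section~\ref{sec:Discussion} compares the argument with earlier ones. Complete proofs are in Appendix~\ref{sec:Appendix}.

\section{The risk of the TDRB smoother}\label{sec:Results}

We write $(f,g)_n=n^{-1}\sum_{i=1}^nf(\xvec_i)g(\xvec_i)$ and $\|f\|_n^2=(f,f)_n$, and we let $\mathcal{B}_m$ be the symmetric bilinear form with $\mathcal{B}_m(f,f)=J_m(f)$. The next definition is that of \citet{bach2026}, who builds on \citet{demmler1975}.

\begin{definition}
A Demmler-Reinsch basis is a basis $\varphi_1,\dots,\varphi_n$ of $\mathcal{S}_n$ that is orthonormal for $(\cdot,\cdot)_n$ and orthogonal for $\mathcal{B}_m$, ordered so that the eigenvalues $\gamma_j=J_m(\varphi_j)$ satisfy
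\[
0=\gamma_1=\dots=\gamma_M<\gamma_{M+1}\leq\dots\leq\gamma_n.
\]
For $M<k\leq n$, the TDRB smoother $\widehat{f}^k_\lambda$ is the minimizer of~\eqref{Criterion} over $\mathrm{span}(\varphi_1,\dots,\varphi_k)$.
\end{definition}

All that we need to know about the eigenvalues is the following. Here $v_d$ denotes the volume of the unit ball in $\R^d$.

\begin{proposition}\label{Prop:Tail}
If $\|\xvec_i\|\leq R$ for all $i$, then for every integer $p\geq m$
\begin{align*}
\sum_{p^d<j\leq n}\frac{1}{\gamma_j}\leq C\,p^{d-2m},\qquad\text{where}\quad C=\frac{2m}{2m-d}\,\frac{v_d}{(2\pi)^d}\,(\eu R)^{2m-d}.
\end{align*}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{sec:ProofTail}.
\end{proof}

We study the risk under these conditions:
\begin{itemize}
\item[A1)] $y_i=f_0(\xvec_i)+\epsilon_i$ with centered, uncorrelated errors of common variance $\sigma^2$.
\item[A2)] $\Omega\subset\R^d$ is a bounded Lipschitz domain and $f_0$ is the continuous version of an element of the Sobolev space $H^m(\Omega)$, where $m>d/2$.
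\item[A3)] The inputs are distinct points of $\overline{\Omega}$ and $\Tmat$ has rank $M$.
\item[A4)] $\lambda_n\asymp n^{-2m/(2m+d)}$.
\item[A5)] $c\,n^{d/(2m+d)}\leq k_n\leq n$ for some $c>0$ and all large $n$.
\end{itemize}
Each condition is implied by the one with the same label in \citet{bach2026}, whose A3) also demands quasi-uniformity.

On a bounded Lipschitz domain there is a bounded linear extension operator $H^m(\Omega)\to H^m(\R^d)$ \citep[Chapter VI, Theorem 5]{stein1970}, and $H^m(\R^d)\subset\BL$ because $m>d/2$. We identify $f_0$ with its extension, so that $J_m(f_0)$ is finite and does not depend on $n$. We also fix $R=\sup_{\xvec\in\Omega}\|\xvec\|$ and the corresponding constant $C$.

\begin{theorem}\label{Theo:Rate}
Assume A1)--A3). For all $\lambda>0$ and all integers $p\geq m$ and $k$ with $2p^d\leq k\leq n$,
\begin{align}\label{RiskBound}
\mathbb{E}_0\|\widehat{f}^k_\lambda-f_0\|_n^2\leq\Big(1+\frac{C}{\lambda p^{2m}}\Big)\Big(\lambda J_m(f_0)+\frac{\sigma^2p^d}{n}\Big).
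\end{align}
If A4) and A5) hold as well, then $\mathbb{E}_0\|\widehat{f}^{k_n}_{\lambda_n}-f_0\|_n^2=O(n^{-2m/(2m+d)})$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{sec:ProofRate}.
\end{proof}

The last assertion contains Theorem~1 of \citet{bach2026}. By~\eqref{RiskBound}, it holds uniformly over all designs satisfying A3) and over bounded subsets of $H^m(\Omega)$.

\begin{remark}
Several ingredients of the proof have a history.
\begin{enumerate}[a)]
\item Fourier representation: Fourier integrals for $\deltavec^t\Emat\deltavec$ are standard for radial basis functions. \citet{wu1993} estimate them through a Taylor expansion of the exponential, using locally constructed coefficient vectors. Polynomial approximation of plane waves with growing degree is familiar from analytic kernels \citep[e.g.,][]{zhou2002}. Our step is to combine these ideas with an orthogonal projection in the design norm, which makes a local construction unnecessary.
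\item Tail sums: That a projection bounds a tail sum of eigenvalues is the principle of \citet{fan1949}; see also \citet{ismagilov1968}. A similar projection step appears in \citet[Theorem 1]{janz2026}. The passage from a tail sum to a single eigenvalue by doubling the index appears in \citet{takhanov2026}.
\item Bias and variance: We use the usual spectral decomposition of the risk, as do \citet{amini2021} and \citet{bach2026}. Bounding the bias through the criterion for noise-free data is an idea of \citet{craven1979}.
\end{enumerate}
The appendix proves each of these steps in the form needed.
\end{remark}

\section{Discussion}\label{sec:Discussion}

We have derived the rate of the TDRB smoother from one estimate for plane waves. Beyond the representation in Section~\ref{sec:Intro}, the outside tools are basic properties of the Fourier transform and the extension of $f_0$ to $\R^d$, which the original proof also needs. The savings are these:
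\begin{itemize}
\item Eigenvalues: The theorem of \citet{utreras1988} is replaced by the Taylor bound~\eqref{PlaneWave} and a radial integral. No comparison of discrete and continuous norms and no elliptic spectral theory remain. In contrast to \citet{birman1967} and \citet{janz2026}, we also need no partition or grid, and no local approximation of Sobolev functions.
\item Design: An orthogonal projection is a contraction wherever the inputs lie. For this reason the design enters only through the radius $R$.
\item Risk calculation: The tail sum bounds the variance directly, so the summation lemma that \citet{bach2026} takes from \citet[Lemma 9.1]{gu2013} is not required. Neither are cardinal splines or the minimal roughness of interpolating splines.
\end{itemize}
The argument bounds the $\gamma_j$ only from below, so it does not recover the matching upper bounds of \citet{utreras1988}. Those play no role in Theorem~\ref{Theo:Rate}.

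\appendix
\section{Appendix}\label{sec:Appendix}

\subsection{Proof of Proposition 1 (Tail bound)}\label{sec:ProofTail}

Two families of vectors appear in the proof:
\begin{itemize}
\item The sampled basis functions $\varphivec_j=(\varphi_j(\xvec_i))_{i=1}^n$. The vectors $\varphivec_j/\sqrt{n}$ are an orthonormal basis of $\R^n$.
\item The sampled plane waves $\wvec_{\omegavec}=(\exp(-\iu\,\omegavec^t\xvec_i))_{i=1}^n\in\mathbb{C}^n$ for $\omegavec\in\R^d$. They satisfy $\|\wvec_{\omegavec}\|^2=n$.
\end{itemize}

\begin{lemma}[Two forms of the penalty]\label{Lemma:Identity}
If $\deltavec\in\R^n$ and $\Tmat^t\deltavec=\nullvec$, then
\begin{align}\label{Identity}
\sum_{j>M}\frac{(\deltavec^t\varphivec_j)^2}{\gamma_j}=\frac{1}{(2\pi)^d}\int_{\R^d}\frac{|\deltavec^t\wvec_{\omegavec}|^2}{\|\omegavec\|^{2m}}\,d\omegavec.
\end{align}
\end{lemma}

\begin{proof}
We show that both sides equal $J_m(g)$, where $g=\sum_i\delta_i\,\eta(\cdot-\xvec_i)\in\mathcal{S}_n$.

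If $\varphi_j$ has coefficients $(\widetilde{\alphavec},\widetilde{\deltavec})$, polarizing~\eqref{PenaltyMatrix} gives $\mathcal{B}_m(g,\varphi_j)=\deltavec^t\Emat\widetilde{\deltavec}=\deltavec^t(\Tmat\widetilde{\alphavec}+\Emat\widetilde{\deltavec})=\deltavec^t\varphivec_j$. Writing $g=\sum_jc_j\varphi_j$, we get $\gamma_jc_j=\deltavec^t\varphivec_j$. So $J_m(g)=\sum_j\gamma_jc_j^2$ equals the left side.

The distribution $(-\Delta)^mg$ consists of point masses of size $\delta_i$ at the $\xvec_i$. Apply $D^{\nuvec}$ with $|\nuvec|=m$, and then the Fourier transform $\mathcal{F}$ with kernel $\exp(-\iu\,\omegavec^t\xvec)$. This gives
\[
\|\omegavec\|^{2m}\,\mathcal{F}(D^{\nuvec}g)(\omegavec)=(\iu\omegavec)^{\nuvec}\,\deltavec^t\wvec_{\omegavec},
\]
which holds almost everywhere because $D^{\nuvec}g\in L^2(\R^d)$. By Plancherel's theorem and the multinomial identity $\sum_{|\nuvec|=m}(m!/\nuvec!)\,\omegavec^{2\nuvec}=\|\omegavec\|^{2m}$, the penalty $J_m(g)$ equals the right side.
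\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Tail}]
Put $N=p^d$, so that $M\leq\dim\mathcal{P}_{p-1}\leq N$. We may assume $N<n$, since otherwise the sum is empty. Let $\Pimat$ be the orthogonal projector of $\R^n$ whose null space is $\{(q(\xvec_i))_{i=1}^n:q\in\mathcal{P}_{p-1}\}$. Then $\mathrm{tr}(\Pimat)\geq n-N$ and $\Pimat\Tmat=\nullvec$. On $\mathbb{C}^n$, the same matrix is a contraction that annihilates the sampled complex polynomials of degree less than $p$.

For real $u$, Taylor's formula and $p!\geq(p/\eu)^p$ give
\[
\Big|\exp(\iu u)-\sum_{l<p}\frac{(\iu u)^l}{l!}\Big|\leq\frac{|u|^p}{p!}\leq\Big(\frac{\eu|u|}{p}\Big)^p.
\]
Take $u=-\omegavec^t\xvec_i$ and set $\rho=p/(\eu R)$. We see that $\wvec_{\omegavec}$ differs from a sampled polynomial of degree less than $p$ by at most $(\|\omegavec\|/\rho)^p$ in each entry. As $\|\wvec_{\omegavec}\|^2=n$ and $p\geq m$, it follows that
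\begin{align}\label{PlaneWave}
\|\Pimat\wvec_{\omegavec}\|^2/n\leq\min\{1,(\|\omegavec\|/\rho)^{2p}\}\leq\min\{1,(\|\omegavec\|/\rho)^{2m}\}.
\end{align}

Now let $\deltavec$ run through a real orthonormal basis of the range of $\Pimat$. Each such $\deltavec$ satisfies $\Tmat^t\deltavec=\nullvec$, and $\sum_{\deltavec}|\deltavec^t\vvec|^2=\|\Pimat\vvec\|^2$ for $\vvec\in\mathbb{C}^n$. Sum~\eqref{Identity} over this basis, divide by $n$ and insert~\eqref{PlaneWave}. With $a_j=\|\Pimat\varphivec_j\|^2/n$, polar coordinates and $2m>d$ give
\begin{align*}
\sum_{j>M}\frac{a_j}{\gamma_j}\leq\frac{1}{(2\pi)^d}\int_{\R^d}\min\{\|\omegavec\|^{-2m},\rho^{-2m}\}\,d\omegavec
=\frac{v_d}{(2\pi)^d}\Big(1+\frac{d}{2m-d}\Big)\rho^{d-2m}=C\,p^{d-2m}.
\end{align*}

It remains to remove the weights $a_j$. They lie in $[0,1]$, and they vanish for $j\leq M$ because these $\varphi_j$ belong to $\mathcal{P}_{m-1}$. Hence $\sum_{j>M}a_j=\mathrm{tr}(\Pimat)\geq n-N$. Since the $\gamma_j$ are nondecreasing,
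\[
\sum_{j>M}\frac{a_j}{\gamma_j}-\sum_{j>N}\frac{1}{\gamma_j}
=\sum_{M<j\leq N}\frac{a_j}{\gamma_j}-\sum_{j>N}\frac{1-a_j}{\gamma_j}
\geq\frac{\sum_{j>M}a_j-(n-N)}{\gamma_{N+1}}\geq0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 1 (Risk bound and rate)}\label{sec:ProofRate}

\begin{proof}
Put $s_j=1/(1+\lambda\gamma_j)$ and $z_j=\varphivec_j^t\yvec/n$, where $\yvec=(y_i)_{i=1}^n$. By A1), $z_j$ has mean $\beta_j=(f_0,\varphi_j)_n$ and variance $\sigma^2/n$. At $f=\sum_jc_j\varphi_j$, the criterion~\eqref{Criterion} equals $\sum_j\{(z_j-c_j)^2+\lambda\gamma_jc_j^2\}$. The $j$-th term is smallest at $c_j=s_jz_j$, where its value is $(1-s_j)z_j^2$. In particular $\widehat{f}^k_\lambda=\sum_{j\leq k}s_jz_j\varphi_j$, and so
\begin{align}\label{Decomposition}
\mathbb{E}_0\|\widehat{f}^k_\lambda-f_0\|_n^2=\frac{\sigma^2}{n}\sum_{j\leq k}s_j^2+\sum_{j\leq k}(1-s_j)^2\beta_j^2+\sum_{j>k}\beta_j^2.
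\end{align}
With $N=p^d$ and $\kappa=C/(\lambda p^{2m})$, Proposition~\ref{Prop:Tail} reads
\begin{align}\label{ScaledTail}
\sum_{j>N}\frac{1}{\lambda\gamma_j}\leq\kappa N.
\end{align}

For the variance, use $s_j^2\leq1$ when $j\leq N$ and $s_j^2\leq1/(\lambda\gamma_j)$ when $j>N$. By~\eqref{ScaledTail}, the first term of~\eqref{Decomposition} is at most $(1+\kappa)\sigma^2N/n$.

For the bias, let $j>k\geq2N$. Each of the first $N$ terms in~\eqref{ScaledTail} is at least $1/(\lambda\gamma_j)$. Thus $1/(\lambda\gamma_j)\leq\kappa$, which is the same as $1\leq(1+\kappa)(1-s_j)$. For $j\leq k$ we use $(1-s_j)^2\leq1-s_j$. The last two terms of~\eqref{Decomposition} therefore add up to at most
\[
(1+\kappa)\sum_{j=1}^n(1-s_j)\beta_j^2.
\]
By the first paragraph, the sum in this display is the minimum of~\eqref{Criterion} over $\mathcal{S}_n$, and hence over $\BL$, for the noise-free responses $y_i=f_0(\xvec_i)$. It cannot exceed the value of that criterion at $f_0$, which is $\lambda J_m(f_0)$. This proves~\eqref{RiskBound}.

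Under A4) and A5), choose $p_n=\lfloor(c/2)^{1/d}n^{1/(2m+d)}\rfloor$. For large $n$ we have $p_n\geq m$ and $2p_n^d\leq k_n$, so~\eqref{RiskBound} applies. Its first factor is bounded because $\lambda_np_n^{2m}\asymp1$. Its second factor is $O(n^{-2m/(2m+d)})$ because both $\lambda_n$ and $p_n^d/n$ are of this order.
\end{proof}

\end{document}
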